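# A NECESSARY AND SUFFICIENT CONDITION FOR STABLE STRONG MINIMA OF A FUNCTION OF INTEGRALS

Claude

*Autonomous unpublished manuscript*

We consider a function of integrals with twice differentiable data and no side constraints, together with a Lipschitz extremal whose excess function grows at remote velocities. Three conditions are shown to be necessary and sufficient for the extremal to persist, under all small perturbations, as a strong minimum with uniform quadratic growth in the $L^1$ norm of the velocity. The extremal may have infinitely many corners, the strengthened Legendre condition may fail, and the excess function may vanish on a continuum of velocities. Sufficiency extends the one-multiplier case of a theorem of Rupp.

**1. Introduction.** Rupp [13, Theorem 2.1] gave conditions under which a minimizing arc for a function of integrals can be continued to a family of strong minima of perturbed problems. He assumed a smooth arc, a positive second variation, and a strengthened Weierstrass condition which implies the strengthened Legendre condition. We remove the smoothness of the arc and both strengthened conditions. The hypotheses that replace them are also necessary, if uniform quadratic growth is required under all small perturbations.

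Arcs with finitely many corners are treated in the quadratic theory of Milyutin and Osmolovskii [9] and in the recent work of Agrachev and Motta [1]. Their sufficient conditions assume regularity between the corners. Poggiolini and Spadini [11] and Poggiolini [10] treat optimality and stability at a double bang-bang switch. Dontchev and Malanowski [3] characterize Lipschitz stability by a coercivity condition that includes a strengthened Legendre condition. Ioffe [7] gives necessary conditions when the excess function has additional zeros. These works allow differential or control constraints, which we do not consider. What is new here is an exact criterion for stability with no prior assumption on the corners or on the zeros of the excess function. Our notion of stability is modeled on uniform second order growth [2].

Several tools are classical. The function $\Omega$ below is Carathéodory's. McShane [8] used its sign, and the interchange of subarcs, to order velocities in existence proofs; see also Raymond [12] for nonconvex scalar problems. We use Young's generalized curves [14], and Hestenes' Lindeberg argument, indirect method and augmented functional [4, 5, 6]. The device of subtracting the desired growth term occurs in [13, §3]. The main step of our proof reduces all degeneracy to one scalar control, which is monotone along every nearby extremal.

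Let $\mathfrak D$ be a metric space. Write $y=(b,x)\in\mathbb R^r\times\mathbb R^n$. Let $f(t,y,v,z)$ be a Borel function with values in $\mathbb R^{m+1}$ on an open subset $\mathfrak R$ of $\mathbb R^{1+r+2n}\times\mathfrak D$. An arc $x$ consists of a constant $b$ and an absolutely continuous function $x(t)$ on $[0,1]$. It is *$z$-admissible* if $x(0)=x(1)=0$ and
$$I(x,z)=\int_0^1 f(t,y(t),\dot x(t),z)\,dt,\qquad J(x,z)=G(I(x,z),z)$$
are defined. The problem is to minimize $J$. We put
$$d(x,\bar x)=|b-\bar b|+\|\dot x-\dot{\bar x}\|_1 .$$
For a matrix $B$ we write $B[u]=u\cdot Bu$. The positive constants $c,C$ may change from line to line.

Rupp's end conditions and end costs reduce to this form by a linear change of $t$ and the subtraction of a linear function from $x$. Three differences remain. If the end times depend on $b$, the reduction requires $f_{tt}$, which he does not assume. Our neighborhoods restrict all coordinates of $y$. Finally, we omit his compact family of functionals, since his theorem as printed fails for general families (§3).

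**2. Two theorems.** For a $z$-admissible Lipschitz arc put $\lambda=G_I(I(x,z),z)$ and $F=\lambda\cdot f$. We call the arc a *$z$-extremal* if the following two conditions hold with a Lipschitz function $p(t)$ and a continuous function $H(t)$.

(2.1) *Euler equations and transversality.* Along the arc, $\dot p=F_x$ and $\int_0^1F_b\,dt=0$.

(2.2) *Weierstrass condition.* The function $E(t,v)=F(t,y(t),v,z)-p(t)\cdot v+H(t)$ is nonnegative where defined, and $E(t,\dot x(t))=0$ almost everywhere.

Fix a $z_0$-extremal $x_0$, with associated $y_0,\lambda_0,p_0,H_0,E_0$. The next assumption is in force throughout.

(2.3) *Smoothness and remote velocities.* The functions $G,G_I,G_{II}$ are continuous near $(I(x_0,z_0),z_0)$. There is a compact set $\mathfrak K\subset[0,1]\times\mathbb R^n$ such that the points $(t,y_0(t),v,z_0)$, $(t,v)\in\mathfrak K$, lie in $\mathfrak R$. Near these points $f,f_y,f_v$ and their first $(t,y,v)$-derivatives are continuous. For some $\tau>0$,
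$$\lambda_0\cdot f-p_0(t)\cdot v+H_0(t)\ge\tau(1+|v|+|f|)$$
at all points of $\mathfrak R$ with $0\le t\le1$, $(t,v)\notin\mathfrak K$ and $(y,z)$ within $\tau$ of $(y_0(t),z_0)$.

The *contact set* $\Gamma=\{E_0=0\}$ is compact and lies in the interior of $\mathfrak K$ relative to $[0,1]\times\mathbb R^n$. Its sections $\Gamma_t$ are nonempty. With the arguments $y_0(t),\lambda_0,z_0$ understood, put
$$A=F_{vv},\qquad e=F_x-F_{vt}-F_{vx}v,$$
$$\Omega(t,v,w)=F_t(t,v)-F_t(t,w)+F_x(t,v)\cdot w-F_x(t,w)\cdot v .$$
On $\Gamma$ we have $F_v=p_0$ and $A\ge0$.

(2.4) *Rank condition.* The $n\times(n+1)$ matrix $(A,e)$ has rank $n$ on $\Gamma$.

(2.5) *Order condition.* For each $t$, the relation $v\prec w$ defined by $\Omega(t,v,w)>0$ is a strict total order on $\Gamma_t$.

Assume these two conditions, and order $\Gamma$ first by $t$ and then by $\prec$. In §5 we construct an increasing bi-Lipschitz map $s\mapsto(t_0(s),v_0(s))$ of a compact set $\Sigma\subset\mathbb R$ onto $\Gamma$. Almost everywhere on $\Sigma$ define
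$$M=t_0'A^{-1}\quad(\det A\ne0),\qquad M=\frac{v_0'\,v_0'^{\,T}}{e\cdot v_0'}\quad(\det A=0).$$
By (6.2) below, $M$ is well defined, bounded and nonnegative. Index the gaps of $\Sigma$ by $j$. Let $\Delta_j$ denote the increment across a gap, and let $\Omega_j>0$ be the value of $\Omega$ at its two ends.

A *variation* $\gamma=(\beta,\eta)$ consists of $\beta\in\mathbb R^r$ and a function on $\Sigma$ of the form
$$\eta(s)=\int_{\Sigma\cap(-\infty,s]}Mu\,d\sigma+\sum_{\text{gaps before }s}\theta_j\Delta_jv_0,\qquad \int_\Sigma M[u]\,ds+\sum_j\Omega_j\theta_j^2<\infty .$$
It is *admissible* if $\eta(\max\Sigma)=0$. Put $Y=(\beta,\eta)$, and let $Y_j$ be the mean of its values at the ends of gap $j$. Define
$$I'(\gamma)=\int_\Sigma(t_0'f_yY+f_vMu)\,ds+\sum_j\theta_j\Delta_jf,$$
$$J''(\gamma)=\int_\Sigma\big(M[u]+2Y\cdot F_{yv}Mu+t_0'F_{yy}[Y]\big)ds+\sum_j\big(\Omega_j\theta_j^2+2\theta_jY_j\cdot\Delta_jF_y\big)+G_{II}[I'(\gamma)] .$$
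Since $M\,ds$ and $t_0'\,ds$ are invariant, the choice of parameter is immaterial.

(2.6) *Positivity.* $J''(\gamma)>0$ for every admissible $\gamma\ne0$.

We call $x_0$ *stable* if there are $c,\varepsilon>0$ and, for $z$ near $z_0$, $z$-extremals $x_z$ with the following properties. First, $x_{z_0}=x_0$, $(t,\dot x_z(t))\in\mathfrak K$ almost everywhere, and $d(x_z,x_0)\to0$ as $z\to z_0$. Second,
$$J(x,z)\ge J(x_z,z)+c\min\{1,d(x,x_z)^2\}\tag{2.7}$$
for every $z$-admissible $x$ with $\|y-y_0\|_\infty<\varepsilon$ and $|I(x,z)-I(x_0,z_0)|<\varepsilon$.

**THEOREM 2.1.** *If $x_0$ satisfies (2.1)–(2.6), then it is stable. If each $G(\cdot,z)$ is convex on a convex domain, the restriction on $I(x,z)$ may be omitted.*

For the converse, let $\mathfrak P$ be the space of compactly supported functions $\psi(t,v)$ that vanish on $([0,1]\times\mathbb R^n)\setminus\mathfrak K$ and have $\psi,\psi_v\in C^1$. Its norm is $\|\psi\|_{C^1}+\|\psi_v\|_{C^1}$. The functionals
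$$J(x,z_0)+\int_0^1\psi(t,\dot x)\,dt\tag{2.8}$$
form a family of the kind considered, with parameter $\psi$ near $0$.

**THEOREM 2.2.** *If $x_0$ satisfies (2.1)–(2.3) and is stable for the family (2.8), then (2.4), (2.5) and (2.6) hold.*

Theorem 2.1 is proved in §7 with the help of §§4–6 and 8. Theorem 2.2 is proved in §9.

**3. Corollaries.** Let $E_L$ be the excess function of $(1+|v|^2)^{1/2}$. Rupp's condition $\mathfrak N$ requires
$$F(w)-F(v)-F_v(v)\cdot(w-v)\ge cE_L(v,w)$$
for all $(t,y,v,z,\lambda)$ near the elements of $x_0$ and all $w$ with $(t,y,w,z)\in\mathfrak R$.

**THEOREM 3.1.** *Let $x_0\in C^1$ satisfy (2.1) with $p_0=F_v$, and let the data have the smoothness of (2.3) near its elements. If $\mathfrak N$ holds and the classical second variation is positive, then (2.2)–(2.6) hold, and the arcs $x_z$ are $C^1$.*

*Proof.* Let $\mathfrak K$ be a thin tube about the graph of $\dot x_0$. Outside it $E_L(\dot x_0,w)\ge c(1+|w|)$. Applying $\mathfrak N$ with $\lambda=\lambda_0-\epsilon f/|f|$, for a small fixed $\epsilon$, gives (2.3). By $\mathfrak N$, the set $\Gamma$ is the graph of $\dot x_0$ and $A>0$ on it. With $s=t$ we have $M=A^{-1}$, and $J''$ is the classical form. Since $F_{vv}>0$ on the tube, the contact set of $x_z$ is also a continuous graph. ∎

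For finitely many regular corners, $J''$ is the familiar form for broken extremals [9].

**THEOREM 3.2.** *Under (2.1)–(2.6), the velocities $\dot x_z$ have uniformly bounded variation for $z$ near $z_0$. If $z,z'$ are near $z_0$, and the corresponding $f,f_y,f_v,G_I$ differ by at most $\delta$ on the neighborhoods in (2.3), then $d(x_z,x_{z'})\le C\delta$.*

*Proof.* In §5 we write $\dot x_z$ as a uniformly Lipschitz function of $t$ and of a bounded monotone function of $t$. For the second assertion, put $d=d(x_z,x_{z'})$. The increments $I(x_{z'},\cdot)-I(x_z,\cdot)$ at $z$ and $z'$ are $O(d)$ and differ by $O(\delta d)$. The increments of $J$ therefore also differ by $O(\delta d)$. Adding the two instances of (2.7) gives $2cd^2\le C\delta d$. ∎

As an example, let $n=1$, let $W\in C^2$ be convex and superlinear, and let $g\in C^2$ be bounded. Define $\dot x_0$ by $W'(\dot x_0(t))=t$, translating $W$ so that $x_0(1)=0$. For $k\ge0$ let
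$$J=\int_0^1(W(\dot x)-t\dot x)\,dt-\frac k2\Big(\int_0^1(g(\dot x)-g(\dot x_0))\,dt\Big)^2 .$$
Here $e=1$ and $\Omega=w-v$. With $s=v$ we have $\Sigma=\{0\le W'\le1\}$, $M=1$ and $J''=\int\eta'^2-k(\int g'\eta')^2$. Thus $x_0$ is stable for (2.8) exactly when
$$k\int_\Sigma\big(g'-\operatorname{mean}_\Sigma g'\big)^2ds<1 .$$
The function $W''$ may vanish on infinitely many intervals and on a Cantor set of positive measure. Then $\dot x_0$ has infinitely many jumps and a singular continuous part.

We now explain the omission mentioned in §1. Rupp allows several functionals, provided they have the same stationary arcs and each nonzero variation makes some second variation positive. Let $n=1$, $c_i=\sqrt2\cos i\pi t$, $I_i=\int c_i\dot x$, and
$$J_i=\int\dot x^2-I_i^2+I_i^3+z^2I_i,\qquad i=1,2 .$$
The stationary arcs of $J_i$ are given by $\dot x=\alpha c_i$ with $3\alpha^2+z^2=0$. So both functionals have only $x=0$ at $z=0$, and neither has a stationary arc for $z\ne0$. At $x=0$, $z=0$, both satisfy $\mathfrak N$, and the second variation of $J_i$ is positive unless $\dot\eta$ is a multiple of $c_i$. The hypotheses of [13, Theorem 2.1] hold, but the perturbed extremals do not exist.

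**4. The Weierstrass condition and a scalar control.** In §§4–8 we assume (2.1)–(2.5). Condition (2.6) first enters in Lemma 6.3.

Put $\kappa=(\operatorname{adj}A)e$, and call a point of $\Gamma$ singular if $\det A=0$. At such a point (2.4) shows that $\kappa$ spans $\ker A$ and $e\cdot\kappa>0$. We shall use the following fact.

(4.1) *If $v_q\prec w_q$ in $\Gamma_{t_q}$, and $(t_q,v_q)$ and $(t_q,w_q)$ have the same limit, then that point is singular and $(w_q-v_q)/|w_q-v_q|\to\kappa/|\kappa|$.*

Indeed, $F_v$ agrees at the two points, so each limiting direction $u$ satisfies $Au=0$. Also $\Omega_w=e$ when $w=v$, so $e\cdot u\ge0$.

**LEMMA 4.1.** *There is a smooth function $\varphi(t,v)$, strictly increasing on each $\Gamma_t$, such that $\varphi_t\det A+\varphi_v\cdot\kappa>0$ on $\Gamma$.*

*Proof.* Call a $C^1$ function of $v$ *good at $t$* if it is strictly increasing on $\Gamma_t$ and has positive derivative along $\kappa$ at the singular points of $\Gamma_t$. By compactness, (2.5) and (4.1), this property survives small changes of $t$ and $C^1$-small changes of the function.

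Fix $t$ and $u\in\Gamma_t$. In some neighborhood of $u$, the function $\Omega(t,u,\cdot)$ has both required properties. For singular $u$ this follows from (4.1), since its gradient at $u$ is $e$. A nonsingular $u$ is isolated in $\Gamma_t$.

Let $O_u=\{v\in\Gamma_t:|\Omega(t,u,v)|<\epsilon\}$. For small $\epsilon$, that neighborhood contains $O_u$ and every point lying between $u$ and a point of $O_u$, by compactness and (2.5). Let $\varrho$ be smooth, with $\varrho'>0$ on $(-1,1)$ and $\varrho(\xi)=\operatorname{sign}\xi$ elsewhere. By transitivity, $\varrho(\Omega(t,u,\cdot)/\epsilon)$ is nondecreasing on $\Gamma_t$. It separates each point of $O_u$ from all other points. Its derivative along $\kappa$ at singular points is positive in $O_u$ and zero outside. The sum of these functions over a finite cover by sets $O_u$ is good at $t$.

Smoothing and a partition of unity in $t$ give a smooth function good at every $t$. Adding a large multiple of $t$ gives $\varphi$. ∎

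Introduce a real variable $s$ and put
$$\tilde F=\lambda\cdot f+\tfrac12(\varphi(t,v)-s)^2,\qquad \zeta=(y,p,\lambda,z).$$
Let $\zeta_0(t)$ correspond to $x_0$. The map $(t,v)\mapsto(t,\varphi(t,v))$ takes $\Gamma$ homeomorphically onto a set $\hat\Gamma$. At corresponding points $\tilde F_v=p_0$ and
$$\tilde F_{vv}=\tilde A:=A+\varphi_v\varphi_v^T>0 .$$
By the implicit function theorem along a compact set [13, Theorem 5.1], the equation $\tilde F_v=p$ has a locally unique solution $v=V(t,\zeta,s)$. It is defined for $(t,s)$ in a neighborhood $U$ of $\hat\Gamma$ and $\zeta$ near $\zeta_0(t)$, and it is $C^1$ in the Euclidean variables. The function $\tilde F$ is uniformly convex in $v$ on balls of fixed radius about $V$.

Put $h=p\cdot V-\tilde F|_{v=V}$. Then
$$h_p=V,\qquad h_y=-F_y,\qquad h_\lambda=-f,\qquad h_s=\varphi(t,V)-s .$$
These functions are $C^1$, and $h_t=-\tilde F_t$ is $C^1$ in $s$. By (2.3), for $\zeta$ near $\zeta_0(t)$ the maximum of $p\cdot v-F$ is attained, and only near $\Gamma$. Hence:

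(4.2) *We have $h(t,\zeta,s)\le\max_v(p\cdot v-F)$. Equality holds exactly when $s=\varphi(t,v)$ for a maximizer $v$, and then $v=V$.*

For fixed $t,\zeta$ define the skew-symmetric function
$$\omega(\sigma,s)=h_t(s)-h_t(\sigma)+h_x(s)\cdot h_p(\sigma)-h_p(s)\cdot h_x(\sigma).$$
It equals $\Omega$ at pairs of contact points of $x_0$. Its $s$-derivative on the diagonal is
$$D=h_{st}+h_{sx}\cdot h_p-h_{sp}\cdot h_x .$$
Differentiating $\tilde F_v=p$ gives, on $\Gamma$, the relations $\tilde AV_s=\varphi_v$ and $\tilde A(V_t+V_xV+V_pF_x)=e-\varphi_t\varphi_v$. Thus, by the formulas for a rank-one change of a matrix,
$$D=\varphi_t(1-\varphi_v\cdot V_s)+e\cdot V_s=\frac{\varphi_t\det A+\varphi_v\cdot\kappa}{\det\tilde A}>0\quad\text{on }\Gamma .\tag{4.3}$$
By (2.5), (4.3) and compactness, we may shrink the neighborhoods so that
$$c(s-\sigma)\le\omega(\sigma,s)\le C(s-\sigma)\qquad\text{for }\sigma\le s,\ \ (t,\sigma),(t,s)\in U .\tag{4.4}$$

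**5. Nearby extremals.** The next lemma shows that maximizing controls are monotone.

**LEMMA 5.1.** *There is $\nu_0>0$ with the following property. Let $\zeta(t)$ be Lipschitz and near $\zeta_0(t)$, with $b,\lambda,z$ constant. Let*
$$\Phi(t,s)=h(t,\zeta(t),s)+\alpha ts+\chi(s),$$
*where $\alpha\ge-\nu_0$ and $\chi$ is continuous. Suppose that the sets $S(t)$ of maximizers of $\Phi(t,\cdot)$ over the sections of an open subset of $U$ are nonempty and have compact graph. Suppose also that for almost every $t$ there is a probability measure $\mu_t$ on $S(t)$ with*
$$\dot x=\int h_p\,d\mu_t,\qquad\Big|\dot p+\int h_x\,d\mu_t\Big|\le\nu_0 .$$
*Then $\max S(t)\le\min S(t')$ for $t<t'$. In particular, $S(t)$ is a single point except for countably many $t$.*

*Proof.* For almost every $t$,
$$\Phi_t(t,s)-\Phi_t(t,s')=\int[\omega(\sigma,s)-\omega(\sigma,s')]\,d\mu_t(\sigma)+(\alpha+O(\nu_0))(s-s').\tag{5.1}$$
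The maximum $\Phi^*(t)$ is Lipschitz, and almost everywhere $\dot\Phi^*=\Phi_t(t,s')$ for all $s'\in S(t)$. Average (5.1) in $s'$ with respect to $\mu_t$. For small $\nu_0$, skew symmetry and (4.4) give
$$\Phi_t(t,s)-\dot\Phi^*(t)=\int\varrho(t,\sigma,s)(s-\sigma)\,d\mu_t(\sigma),$$
where $\varrho$ lies between two positive constants.

Fix $t_1$, put $s^*=\max S(t_1)$, and integrate this identity with $s=s^*$ from $t_1$ to a slightly larger $t$. The left side is nonpositive. On the supports $\sigma\le s^*+o(1)$ as $t\downarrow t_1$. Therefore
$$\int_{t_1}^t\!\!\int|\sigma-s^*|\,d\mu\,dt=o(t-t_1).$$
For $s<s^*$, the definition of $\omega$ gives
$$\omega(\sigma,s^*)-\omega(\sigma,s)=\omega(s,s^*)+O(|\sigma-s^*|)(s^*-s).$$
Hence (5.1) yields, uniformly for such $s$ near $S(t_1)$,
$$\Phi(t,s^*)-\Phi(t,s)\ge(s^*-s)(c-o(1))(t-t_1)>0 .$$
Thus $\min S(t)\ge\max S(t_1)$ just to the right of $t_1$. Symmetrically, $\max S(t)\le\min S(t_1)$ just to the left. These statements hold at every $t_1$, which proves the lemma. ∎

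Apply the lemma to $x_0$, using (4.2). It shows that $\varphi$ is nondecreasing on all of $\Gamma$. Replace $\varphi$ by $\varphi+t$, which still satisfies Lemma 4.1, and construct $V,h$ anew. Now $\varphi$ maps $\Gamma$ bijectively and increasingly onto $\Sigma=\varphi(\Gamma)$. The inverse has $1$-Lipschitz first component $t_0$, and $v_0(s)=V(t_0(s),\zeta_0(t_0(s)),s)$ is Lipschitz. This is the parametrization used in §2.

Since $t_0$ maps onto $[0,1]$, it has equal values at the ends of each gap. Extend it continuously to $\mathbb R$, as a constant on each complementary interval. Let $\Sigma_\rho$ be the closed $\rho$-neighborhood of $\Sigma$, and put
$$\mathfrak S_\rho=\{(t,s):0\le t\le1,\ s\in\Sigma_\rho,\ |t-t_0(s)|\le\rho\}.$$
Fix $\rho_0$ with $\mathfrak S_{\rho_0}\subset U$. Let $[s_1,s_2]$ be the convex hull of $\Sigma_{\rho_0}$.

For the purpose of integration in $s$, interpolate $h$ linearly across the finitely many gaps of $\Sigma_{\rho_0}$. This also interpolates $V,F_y,f$, regarded as derivatives of $h$. We write $V_s,F_{ys},f_s$ for their $s$-derivatives. On such a gap $(\sigma,s)$ we have $D=\omega(\sigma,s)/(s-\sigma)$, so $D\ge c$ throughout.

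A *nearby extremal* is a $z$-extremal whose $\zeta(t)$ is uniformly near $\zeta_0(t)$. By (4.2) and Lemma 5.1, its velocity is $V(t,\zeta(t),s(t))$, where $s(t)=\varphi(t,\dot x(t))$ is nondecreasing. We write $s_0(t)$ in the case of $x_0$. The graph of $s$ lies in $\mathfrak S_\rho$, with $\rho\to0$ as $\zeta\to\zeta_0$.

For any nondecreasing $s(t)$ with graph in $\mathfrak S_\rho$, the *crossing time* $T(\sigma)=\operatorname{meas}\{t:s(t)<\sigma\}$ satisfies $|T-t_0|\le\rho$. For a nearby extremal put
$$a(t,\sigma)=H(t)-h(t,\zeta(t),\sigma),\qquad \Psi(t,\sigma)=\int_{s(t)}^\sigma(T(\sigma')-t)\,d\sigma' .$$
Both are continuous and nonnegative. As $\zeta\to\zeta_0$ they tend uniformly to the corresponding functions $a_0,\Psi_0$ for $x_0$.

For small $\rho<\rho_0$ let
$$\mathfrak U_\rho=\{(t,s,v):(t,s)\in\mathfrak S_\rho,\ |v-V(t,\zeta_0(t),s)|\le\rho\}.$$
An *auxiliary arc* $\bar x$ consists of $\bar b$ with $|\bar b-b_0|\le\rho$ and a measurable family of probability measures $\mu_t$ in the variables $(\bar s,\bar v)$ on the sections of $\mathfrak U_\rho$. Integrals along it include integration against $\mu_t$. We set $\bar x(t)=\int_0^t\bar v$, impose no condition at $t=1$, and put
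$$\hat J(\bar x)=G(I(\bar x,z),z)+\tfrac12\int_0^1(\varphi(t,\bar v)-\bar s)^2 .$$
The auxiliary arcs form a weak* compact set on which $\hat J$ is continuous. We call one *monotone* if the $\mu_t$ are point masses and $\bar s(t)$ is nondecreasing.

A level $\sigma$ can lie between $\bar s$ and $s_0(t)$ only if $|t-t_0(\sigma)|\le\rho$. Hence every auxiliary arc satisfies $\int|\bar s-s_0|+\int|\bar v-\dot x_0|\le C\rho$.

**LEMMA 5.2.** *For a nearby extremal, $a\ge c\Psi$ on $\mathfrak S_{\rho_0}$. Every auxiliary arc satisfies $(\int|\bar s-s|)^2\le C\int\Psi(t,\bar s)$.*

*Proof.* We have $a_t=-\omega(s(t),\sigma)$. Integrating from $T(\sigma)$ and using (4.4) gives
$$a(t,\sigma)\ge c\int_t^{T(\sigma)}(\sigma-s(t'))\,dt'=c\Psi(t,\sigma).$$
Let $\pi(t,\sigma)\in[0,1]$ be the probability that $\sigma$ lies between $s(t)$ and $\bar s$. Then
$$\int\Psi=\iint\pi\,|t-T(\sigma)|\,dt\,d\sigma\ge\tfrac14\int\Big(\int\pi\,dt\Big)^2d\sigma .$$
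Since $\iint\pi=\int|\bar s-s|$, the Schwarz inequality completes the proof. ∎

**6. The second variation.** Let $\beta\in\mathbb R^r$, $w\in L^2(0,1)$ and $\theta\in L^2(s_1,s_2)$. Define
$$\eta(s)=\int_0^{t_0(s)}w\,dt+\int_{s_1}^s\theta V_s\,d\sigma,\qquad Y=(\beta,\eta),\qquad I'=\int_0^1(f_yY+f_vw)\,dt+\int\theta f_s\,ds,$$
$$Q(\beta,w,\theta)=\int_0^1\big(\tilde A[w]+2Y\cdot F_{yv}w+F_{yy}[Y]\big)dt+\int\big(D\theta^2+2\theta\,Y\cdot F_{ys}\big)ds+G_{II}[I'] .$$
The coefficients are taken along $\zeta_0$, with $s=s_0(t)$ in the $t$-integrals and $t=t_0(s)$ in the $s$-integrals. Let $\Theta$ be the closed space of functions $\theta$ that are constant on each gap of $\Sigma$ and vanish outside its convex hull.

**LEMMA 6.1.** *If $\theta\in\Theta$, then $\gamma=(\beta,\eta|_\Sigma)$ is a variation, $I'=I'(\gamma)$, and $Q\ge J''(\gamma)$. Every variation arises from a triple for which equality holds.*

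*Proof.* Differentiating $F_v=p_0$ and $\varphi=s$ gives $Av_0'=t_0'e$ and $\varphi_tt_0'+\varphi_v\cdot v_0'=1$ almost everywhere on $\Sigma$. With (4.3), these imply in turn
$$v_0'=V_s+t_0'\tilde A^{-1}(e-\varphi_t\varphi_v),\qquad t_0'D=1-\varphi_v\cdot V_s,\qquad AV_s=t_0'D\varphi_v .$$
We claim that
$$M=t_0'\tilde A^{-1}+D^{-1}V_sV_s^T .\tag{6.2}$$
Indeed, $A$ times the right side is $t_0'$ times the identity, which settles the nonsingular case. At singular points (2.4) forces $t_0'=0$, and then $v_0'=V_s$ and $D=e\cdot v_0'$.

On $\Sigma$ we have $\eta'=t_0'w+\theta V_s$. By (6.2) this vector has the form $Mu$. Given its value, the least value of $t_0'\tilde A[w]+D\theta^2$ is $M[u]$, attained at $w=\tilde A^{-1}u$, $\theta=V_s\cdot u/D$. The remaining terms on $\Sigma$ agree, because $F_{ys}=F_{yv}V_s$ and $f_s=f_vV_s$ there.

On a gap $(s_-,s_+)$ we have $\eta=\eta(s_-)+\theta_j(V-V(s_-))$ and $D=h_{ts}-F_{xs}\cdot V+V_s\cdot F_x$. Integration gives
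$$\int_{s_-}^{s_+}\big(D+2(V-V(s_-))\cdot F_{xs}\big)ds=\Omega_j+\Delta_jV\cdot\Delta_jF_x .$$
So the gap contributes $\Omega_j\theta_j^2+2\theta_jY_j\cdot\Delta_jF_y$ to $Q$, and $\theta_j\Delta_jf$ to $I'$. By (4.4), $\Omega_j$ is comparable to the length of the gap, so the summability conditions agree. ∎

Let $x$ be a nearby extremal and $\bar x$ an auxiliary arc, for the same $z$. Write $\delta y,\delta I$ for the increments, and put
$$\beta=\bar b-b,\qquad w=\bar v-V(t,\zeta(t),\bar s),\qquad \Lambda=\hat J(\bar x)-J(x)-p(1)\cdot\bar x(1).$$
Taylor's theorem and (2.1) give
$$\Lambda=\tfrac12\int\tilde A^*[w]+\int a(t,\bar s)+\int\delta y\cdot\{F_y(t,y,\bar v)-F_y(t,y,\dot x)\}+\tfrac12\int F^*_{yy}[\delta y]+\tfrac12G^*_{II}[\delta I].\tag{6.3}$$
The stars denote Taylor means of $\tilde F_{vv}$, $F_{yy}$ and $G_{II}$. They are bounded, and $\tilde A^*\ge c$.

If $\bar x$ is monotone, let $\bar T$ be its crossing time, and put
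$$\theta=T-\bar T,\qquad R^2=|\beta|^2+\|w\|_2^2+\|\theta\|_2^2,\qquad k(t,\sigma)=h_s(t,\zeta(t),\sigma).$$
For $\chi$ uniformly Lipschitz in $\sigma$, Fubini's theorem gives
$$\int_0^1[\chi(t,\bar s(t))-\chi(t,s(t))]\,dt=\int d\sigma\int_{\bar T(\sigma)}^{T(\sigma)}\chi_\sigma(t,\sigma)\,dt .\tag{6.4}$$
In particular $\int\Psi(t,\bar s)=\frac12\|\theta\|_2^2$. Also $\|\bar s-s\|_1=\|\theta\|_1$, so $\|\delta y\|_\infty+|\delta I|\le CR$.

**LEMMA 6.2.** *For monotone $\bar x$, the number $L=-\int k(T(\sigma),\sigma)\theta(\sigma)\,d\sigma$ is nonnegative. Along any sequence of such pairs with $\zeta\to\zeta_0$ and $\rho\to0$, we have $\tilde A^*\to\tilde A$ almost everywhere,*
$$\bar x(1)=\eta(s_2)+o(R),\qquad \delta I=I'+o(R),$$
*and*
$$\Lambda=L+\tfrac12Q(\beta,w,\theta)+\tfrac12\int(\tilde A^*-\tilde A)[w]+o(R^2).$$

*Proof.* For $0<\epsilon<1$, $T-\epsilon\theta$ is the crossing time of a nondecreasing function. By (6.4), the integral of $a$ along that function is $\epsilon L+O(\epsilon^2)$. Since $a\ge0$, also after interpolation, we get $L\ge0$.

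Along the sequence, $T$ and $\bar T$ tend uniformly to $t_0$, while $s$ and $\bar s$ tend to $s_0$ almost everywhere. Also $\|w\|_\infty\to0$. Thus all coefficients converge boundedly almost everywhere.

Apply (6.4) to $V$ cut off after time $t$. With the Schwarz inequality, this shows that $(\delta x(t)-\eta(s_0(t)))/R\to0$ boundedly almost everywhere. The same computation gives the formula for $\bar x(1)$. Split $\bar v-\dot x$ into $w$ and $V(\bar s)-V(s)$, and apply (6.4) to $f$ and to $\delta y\cdot F_y$. This gives the formula for $\delta I$.

It also accounts for all terms of (6.3), up to $o(R^2)$, except
$$L+\int d\sigma\int_{\bar T}^{T}\big\{k(T,\sigma)-k(t,\sigma)+\delta y(t)\cdot F_{ys}(\sigma)\big\}dt .$$
Here $T,\bar T$ are evaluated at $\sigma$, and functions of $\sigma$ alone are taken along $\zeta_0$. The expression in braces equals
$$h_{st}(T-t)+F_{bs}\cdot\beta+F_{xs}\cdot(\bar x(t)-x(T))+V_s\cdot(p(T)-p(t))+o(|\theta(\sigma)|).\tag{6.5}$$
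Apply (6.4) to $V(t,\zeta(t),\min(\cdot,\sigma))$, cut off after time $\max(T,\bar T)$. Uniformly in $\sigma$, this gives
$$\bar x(\bar T)-x(T)=\eta(\sigma)-\theta(\sigma)V(\sigma)+o(R+|\theta(\sigma)|).$$
With errors of the same size, it follows that for $t$ between $\bar T$ and $T$,
$$\bar x(t)-x(T)=\eta(\sigma)-(T-t)V(\sigma)+\int_{\bar T}^tdt'\int_\sigma^{\bar s(t')}V_s(\sigma')\,d\sigma',$$
$$p(T)-p(t)=(T-t)F_x(\sigma)+\int_t^Tdt'\int_\sigma^{s(t')}F_{xs}(\sigma')\,d\sigma' .$$
Insert these in (6.5). The errors integrate to $o(R^2)$. The terms without double integrals are $D(T-t)+Y\cdot F_{ys}$, and their $t$-integral is $\frac12D\theta^2+\theta\,Y\cdot F_{ys}$, as required.

To evaluate the other two terms, put
$$Z(\sigma,\sigma')=\begin{cases}(T(\sigma)-\bar T(\sigma'))_+^2,&\sigma<\sigma',\\-(\bar T(\sigma')-T(\sigma))_+^2,&\sigma>\sigma'.\end{cases}$$
Integrating in $t,t'$ and using the monotonicity of $T$ and $\bar T$, we find that they contribute
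$$\tfrac12\iint Z(\sigma,\sigma')F_{xs}(\sigma)\cdot V_s(\sigma')\qquad\text{and}\qquad-\tfrac12\iint Z(\sigma',\sigma)F_{xs}(\sigma')\cdot V_s(\sigma).$$
These cancel. ∎

**LEMMA 6.3.** *If (2.6) holds, there are $c,K>0$ such that*
$$\Lambda+K|\bar x(1)|^2\ge cR^2$$
*for all sufficiently near extremals and all monotone arcs, provided $\rho$ is small.*

*Proof.* Otherwise there is a sequence as in Lemma 6.2 with $\Lambda+q|\bar x(1)|^2<R^2/q$. Divide the triples by $R$ and pass to a weak limit $(\beta,w,\theta)$. The normalized functions $\eta$ converge uniformly.

On each compact interval disjoint from $\Sigma$, the crossing times are eventually constant. Outside the convex hull of $\Sigma$ they eventually agree. Hence $\theta\in\Theta$. Since $\Lambda\ge-CR^2$, we also have $\eta(s_2)=0$.

In the normalized expansion, $\int\tilde A^*[w]+\int D\theta^2$ is lower semicontinuous, and the other terms of $Q$ converge. As $L\ge0$, we obtain $Q(\beta,w,\theta)\le0$. Lemma 6.1 and (2.6) give $\gamma=0$, so those other terms tend to zero. Then the normalized $\int\tilde A^*[w]+\int D\theta^2$ tends to zero, as does the normalized $\beta$. This contradicts the normalization. ∎

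**7. The proof of Theorem 2.1.** Fix $\rho$ and $K$ as in Lemma 6.3. By (2.3) and compactness, there is $\tau'>0$ such that
$$\lambda\cdot f-p_0\cdot v+H_0\ge\tau'(1+|v|+|f|)\quad\text{if }(t,\varphi(t,v),v)\notin\mathfrak U_\rho,\tag{7.1}$$
provided $(y,\lambda,z)$ is near its reference value. Choose $\varepsilon_0>0$ small compared with $\rho$ and $\tau'$, and put
$$P(\bar x)=\hat J(\bar x)-p_0(1)\cdot\bar x(1)+K|\bar x(1)|^2+\varepsilon_0|\bar x(1)| .$$
For a sufficiently near extremal $x$ we have $P-J(x)\ge\Lambda+K|\bar x(1)|^2$. Define
$$N(\bar x)=\int\Psi(t,\bar s)+\|\delta y\|_2^2+|\delta I|^2 .$$
On monotone arcs $N\le CR^2$. We may therefore fix $\nu\in(0,\nu_0]$ such that $a\ge2\nu\Psi$ and
$$P-\nu N\ge J(x)+cR^2\quad\text{on monotone arcs.}\tag{7.2}$$
We use two lemmas, whose proofs are deferred to §8.

**LEMMA 7.1.** *Let $x_q$ be extremals with $\zeta_q\to\zeta_0$, and let $\Psi_q,N_q$ be formed from them. Let $z_q\to z_0$, $\delta_q>0$ and $\nu'\in\{0,\nu\}$. Suppose that $\bar x_q$ minimizes $P-\nu'N_q$, at $z_q$, among auxiliary arcs with the same $\bar b$ and with $\int\Psi_q\le\delta_q$. If $\bar x_q\to x_0$ weak\*, then for large $q$ the arc $\bar x_q$ is monotone and $\bar x_q(1)=0$. If also $\nu'=0$ and the constraint is inactive, it satisfies the Euler equations and (2.2), with multipliers tending to those of $x_0$.*

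**LEMMA 7.2.** *There are $c,\delta>0$ such that, for every sufficiently near extremal $x$ and every auxiliary arc with $\int\Psi\le\delta$ and $|\beta|\le\delta$,*
$$P(\bar x)\ge J(x)+c\Big(|\beta|+\int|\bar v-\dot x|+\int|\bar s-s|\Big)^2 .$$

For $z$ near $z_0$, let $x_z$ minimize $P$ over the auxiliary arcs with $\int\Psi_0\le\delta$ and $|\bar b-b_0|\le\delta$. At $z_0$ the only minimizer is $x_0$, by Lemma 7.2. Hence $x_z\to x_0$ weak*, and the constraints are eventually inactive. By Lemma 7.1 and differentiation in $b$, $x_z$ is a nearby $z$-extremal. Weak* convergence to a family of point masses gives $d(x_z,x_0)\to0$.

Suppose that (2.7) fails for all choices of the constants. Then there are $z_q\to z_0$ and $z_q$-admissible arcs $x_q$, with $y_q\to y_0$ uniformly, which violate it with $c=1/q$. Moreover, either $I(x_q)\to I(x_0)$ or $G$ is convex. Let $\lambda_q$ be the multiplier of $x_{z_q}$. In both cases
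$$\limsup\lambda_q\cdot(I(x_q)-I(x_{z_q}))\le0 .$$
Let $\mathcal E_q(t)$ be the left side of (7.1) along $x_q$, with $\lambda=\lambda_q$. Then
$$\int_0^1\mathcal E_q=\lambda_q\cdot I(x_q)-\lambda_0\cdot I(x_0)+\int_0^1\dot p_0\cdot(x_q-x_0)\le o(1).$$
Let $B_q$ be the set of times at which $(t,\varphi(t,\dot x_q),\dot x_q)\notin\mathfrak U_\rho$. Off $B_q$ we have $\mathcal E_q=E_0(t,\dot x_q)+o(1)$ uniformly. Consequently
$$\ell_q:=\int_{B_q}(1+|\dot x_q|+|f|)\to0,\qquad\int_{B_q^c}E_0(t,\dot x_q)\to0 .$$

Define an auxiliary arc $\bar x_q$ with the same $b$, using $(\varphi(t,\dot x_q),\dot x_q)$ off $B_q$ and $(s_0,\dot x_0)$ on $B_q$. Since $\Gamma_t$ is a single point almost everywhere, $\bar v_q\to\dot x_0$ in $L^1$. Hence $\bar s_q\to s_0$ in $L^1$, and Lemma 7.2 applies to $x_{z_q}$ and $\bar x_q$ for large $q$.

Both $d(x_q,\bar x_q)$ and $I(x_q)-I(\bar x_q)$ are $O(\ell_q)$. Changing first the velocity and then the position in the integrand gives
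$$J(x_q)-\hat J(\bar x_q)=\int_{B_q}\mathcal E_q+\int_0^1p_0\cdot(\dot x_q-\bar v_q)+\int_0^1\dot p_0\cdot(x_q-\bar x_q)+o(\ell_q).$$
The last two integrals sum to $-p_0(1)\cdot\bar x_q(1)$. By (7.1) and the choice of $\varepsilon_0$,
$$J(x_q)\ge P(\bar x_q)+\tfrac12\tau'\ell_q\ge J(x_{z_q})+c\,d(\bar x_q,x_{z_q})^2+\tfrac12\tau'\ell_q\ge J(x_{z_q})+c\,d(x_q,x_{z_q})^2 .$$
This contradiction proves the theorem. ∎

**8. Auxiliary lemmas.**

*Proof of Lemma 7.1.* With $\bar b$ fixed, the auxiliary arcs form a convex set on which $\bar x(1)$ and $\int\Psi_q$ are affine. Apart from $\varepsilon_0|\bar x(1)|$, the functional is differentiable along segments. So $\bar x_q$ also minimizes the convex functional obtained by linearizing the differentiable part. The control of $x_q$ satisfies the constraint strictly.

The Kuhn–Tucker theorem gives a multiplier $\alpha\ge0$, zero if the constraint is inactive, and a subgradient $\pi$ of $\varepsilon_0|\cdot|$ at $\bar x_q(1)$. Put
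$$\lambda=G_I-2\nu'\delta I,\qquad \dot p=\int F_x\,d\mu_t-2\nu'\delta x,\qquad p(1)=p_0(1)-2K\bar x_q(1)-\pi .$$
Integration by parts and measurable selection show that $\mu_t$ is carried, almost everywhere, by the minimizers of
$$\tilde F-p\cdot v+(\alpha-\nu')\Psi_q(t,s)$$
on the section of $\mathfrak U_\rho$.

We have $|p-p_0|\le\varepsilon_0+o(1)$. As $\varepsilon_0$ is small compared with $\rho$, the point $V$ lies inside the permitted ball. Thus $v=V$ and $p=\tilde F_v$ on the support of $\mu_t$. Integrating gives $\int p\to\int p_0$. Hence $\pi\to0$ and $p\to p_0$ uniformly. Since $|\pi|=\varepsilon_0$ whenever $\bar x_q(1)\ne0$, we get $\bar x_q(1)=0$.

The variable $s$ maximizes $h-(\alpha-\nu')\Psi_q$. Compare any maximizer with $s_q(t)$, at which $\Psi_q=0$. Uniformly in $t$ and $\alpha$,
$$\tfrac12a_q\le a_q+(\alpha-\nu')\Psi_q\le o(1).$$
The maximizers therefore approach $\hat\Gamma$ and are interior to $\mathfrak S_\rho$. The function $\Psi_q$ is the sum of $-ts$, a continuous function of $s$, and a function of $t$. Lemma 5.1 applies and shows that $\bar x_q$ is monotone. If $\alpha=\nu'=0$, then (4.2) gives (2.2). ∎

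*Proof of Lemma 7.2.* First take $x=x_0$, and minimize $P-\nu N$ over the auxiliary arcs with $\beta=0$ and $\bar s=s_0$. The multiplier rule just used, now with $s$ fixed, applies to any minimizer. Strict convexity of $\tilde F$ in $v$ makes its measures point masses. By (7.2), the only minimizer is $x_0$.

We claim that $P-\nu N\ge J(x)$ under the hypotheses of the lemma. If not, there are extremals $x_q$ with $\zeta_q\to\zeta_0$, and positive $\delta_q\to0$, for which the minimum under $\int\Psi_q\le\delta_q$, $|\beta|\le\delta_q$ is less than $J(x_q)$. By Lemma 5.2, every limit of the minimizers has $\beta=0$ and $\bar s=s_0$. Its value is at most $J(x_0)$, so it is $x_0$. Lemma 7.1 now makes the minimizers monotone, contrary to (7.2).

On the other hand, $\|\delta y\|_\infty\le|\beta|+\|w\|_2+C\int|\bar s-s|$. The third term of (6.3) is bounded in absolute value by
$$C\|\delta y\|_2\|w\|_2+C\|\delta y\|_\infty\int|\bar s-s| .$$
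Lemma 5.2 thus gives $P-J(x)\ge c\|w\|_2^2-CN$. Together with the claim, this yields $P-J(x)\ge c(\|w\|_2^2+N)$. A further use of Lemma 5.2 completes the proof. ∎

**9. The proof of Theorem 2.2.** By a *minimizer* we mean an arc $x_\psi$ for small $\psi\in\mathfrak P$. Each minimizer satisfies (2.1)–(2.3) for its own problem and is stable with the same $c$. Whatever we prove for $x_0$ therefore holds for every minimizer. As $\psi\to0$ the multipliers converge, and the contact sets enter every neighborhood of $\Gamma$.

For an admissible $\bar x$ near a minimizer $x$, with $(t,\dot{\bar x})$ in or close to $\mathfrak K$, Taylor's theorem and (2.1) give
$$J(\bar x)-J(x)=\int E(t,\dot{\bar x})\,dt+O\big(d(\bar x,x)\|\delta y\|_\infty+|\delta I|^2\big).\tag{9.1}$$

**LEMMA 9.1.** *The velocity $v(t)$ of a minimizer has bounded variation, and $A(t,v(t))>0$ almost everywhere.*

*Proof.* Replace $v(t)$ by $v(t+\epsilon)$ on $[0,1-\epsilon]$, and add a constant $O(\epsilon)$ to restore the end condition. Then $\delta y$ and $\delta I$ are $O(\epsilon)$. Moreover,
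$$E(t,v(t+\epsilon))+E(t+\epsilon,v(t))\le C\epsilon|v(t+\epsilon)-v(t)|,\qquad E_v(t,v(t+\epsilon))=O(\epsilon).$$
By (9.1) and (2.7), $cd^2\le C\epsilon d+C\epsilon^2$. Hence $\int|v(t+\epsilon)-v(t)|\,dt=O(\epsilon)$, which proves bounded variation.

Suppose $A$ has a measurable unit null vector $u(t)$ on a set $B$ of positive measure. Divide $[0,1]$ into $q$ equal intervals. By Lyapunov's convexity theorem, we may choose the signs of $u$ so that $u$ and $f_vu$ have integral zero over the part of $B$ in each interval. For the velocity $v+\epsilon u1_B$, (9.1) and (2.7) give
$$c\epsilon^2|B|^2\le o(\epsilon^2)+C\epsilon^2/q,$$
which is false for large $q$ and small $\epsilon$. ∎

Next interchange the pieces of the velocity on adjacent intervals $\Delta'<\Delta''$ of total length $\epsilon$, shrinking to $t_*$. The arc is unchanged elsewhere. The first piece is translated in $(t,x)$ by $\int_{\Delta''}(1,v)$, and the second by $-\int_{\Delta'}(1,v)$. Thus $\delta I=O(\epsilon^2)$, and a first order expansion in $(t,x)$ gives
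$$c\,d^2\le\int_{\Delta'}\!\int_{\Delta''}\Omega(t_*,v(t),v(t'))\,dt'\,dt+o(\epsilon^2).\tag{9.2}$$
This also holds along minimizers whose parameters converge, with $\Omega$ taken from the limit problem. At a jump from $v_-$ to $v_+$ it yields
$$\Omega(t_*,v_-,v_+)\ge4c|v_+-v_-|^2 .\tag{9.3}$$

Let $\Gamma^*\subset\Gamma$ be the compact set of points $(t,\dot x_0(t\pm))$. The next lemma makes a minimizer visit the other contact points.

**LEMMA 9.2.** *Let $(t_j,v_j)$ be finitely many distinct points of $\Gamma\setminus\Gamma^*$, and let $\pi_j>0$. There is an arbitrarily small $\psi_0$ whose minimizer is $x_0$, whose contact set consists of $\Gamma^*$ and these points, and which leaves $\Omega$ unchanged there. For small $\epsilon>0$ there are $\psi_\epsilon\to\psi_0$ whose minimizers spend exactly the time $\epsilon\pi_j$ in a fixed small neighborhood of $(t_j,v_j)$. During that time they are within $o(1)$ of this point.*

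*Proof.* Choose a small smooth $\psi_0\ge0$ that vanishes on the stated set and is positive on the rest of $\Gamma$. Its first derivatives vanish at its zeros, so it has the required properties. Absorb it in $J$.

Choose smooth $\chi_j\in\mathfrak P$ with disjoint supports, equal to $1$ near $(t_j,v_j)$ and to $0$ near $\Gamma^*$. Put $X_j(x)=\int\chi_j(t,\dot x)$. For $\alpha$ in a small closed ball, let $x_\alpha$ be the minimizer of $J-\alpha\cdot X$, and let $\mathcal V(\alpha)$ be the minimum value. By (2.7), $x_\alpha$ is continuous in $\alpha$, so $\mathcal V$ is differentiable with gradient $-X(x_\alpha)$.

Let $\xi\ge0$ be $O(\epsilon)$. Insert the velocities $v_j$ on disjoint intervals of lengths $\xi_j$ within $O(\epsilon)$ of $t_j$, and restore the end condition by adding a constant. The resulting arc has $X=\xi$ and, by (9.1), $J\le J(x_0)+C\epsilon^2$. The choice $\xi_j=\epsilon\pi_j(1+\operatorname{sign}\alpha_j)$ gives
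$$\mathcal V(\alpha)+\epsilon\pi\cdot\alpha\le\mathcal V(0)+C\epsilon^2-\epsilon\sum\pi_j|\alpha_j| .$$
The left side therefore has an interior maximum at some $\alpha=O(\epsilon)$, where $X(x_\alpha)=\epsilon\pi$. The convergence of the contact sets gives the remaining assertions. ∎

*Proof of (2.5).* Fix $t_*$ and let $v_\pm=\dot x_0(t_*\pm)$. At an end point only one of these is present. For $w\in\Gamma_{t_*}$, the nonnegative function $E_0(t,w)$ vanishes at $t_*$ and has derivative $-\Omega(t,\dot x_0(t),w)$ almost everywhere. Hence
$$\Omega(t_*,v_-,w)\ge0\ge\Omega(t_*,v_+,w).\tag{9.4}$$

Apply Lemma 9.2 to a finite set $W\subset\Gamma_{t_*}\setminus\{v_\pm\}$. On a short fixed interval about $t_*$, the resulting velocities stay in small disjoint balls about the points of $W\cup\{v_\pm\}$, and they visit every ball. By Lemma 9.1 they pass between balls by finitely many jumps. By (9.3), $\Omega$ is positive at the corresponding ordered pairs of centers. By (9.4), no such jump enters the ball of $v_-$ or leaves that of $v_+$.

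It follows that *at an interior point of continuity of the velocity, the contact section is a single point.* Taking $W$ with at most two elements also shows that $\Omega\ne0$ at every pair of distinct points of $\Gamma_{t_*}$.

If the relation is not transitive, there is a cycle $w_1\prec w_2\prec w_3\prec w_1$. By (9.4) it contains neither $v_-$ nor $v_+$. Suppressing $t_*$, choose
$$\pi_1=\Omega(w_2,w_3),\qquad\pi_2=\Omega(w_3,w_1),\qquad\pi_3=\Omega(w_1,w_2).$$
Then $\sum_j\Omega(w_i,w_j)\pi_j=0$ for each $i$. By the preceding description of the jumps, the times spent near the $w_j$ form one interval $\Delta$, of length $\epsilon\sum\pi_j$.

Cut $\Delta$ anywhere into $\Delta'<\Delta''$. By skew symmetry, the integral in (9.2) equals the integral over $\Delta'\times\Delta$, which is $o(\epsilon^2)$ by the choice of $\pi$. Thus $d=o(\epsilon)$, uniformly in the cut. But the mean of $d$ over all cuts is
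$$|\Delta|^{-1}\iint_{\Delta\times\Delta}|v(t)-v(t')|\ge c\epsilon .$$
This contradiction proves (2.5). ∎

*Proof of (2.4).* Suppose the rank condition fails at a point of $\Gamma$, where the coefficients are $A_*,e_*$. By Lemmas 9.1 and 9.2, there are minimizers $x$, with arbitrarily small parameters, having an interior continuity time $t_1$ at which $A>0$ and $(A,e)$ is arbitrarily near $(A_*,e_*)$. By the implicit function theorem, the velocity $v(t)$ is $C^1$ near $t_1$, and $A\dot v=e$.

For a unit vector $u$ put $\xi=Au/A[u]^{1/2}$ at $t_1$. We can make both $|\xi|^2$ and $|\xi||\xi\cdot\dot v(t_1)|$ arbitrarily small. If $\ker A_*$ has dimension one, it is orthogonal to $e_*$. Take for $u$ the lowest eigenvector of $A$; the two quantities are then its eigenvalue and $|e\cdot u|$. Otherwise take $u\perp e$ in the span of the two lowest eigenvectors. Then $|\xi|^2$ is at most the second eigenvalue, and $\xi\cdot\dot v(t_1)=0$.

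Let $\varrho\ge0$ be a fixed smooth function supported in $(\frac12,\frac32)$, with $\varrho(1)=1$. Let $\chi_1$ be a cutoff function equal to $1$ near $(t_1,v(t_1))$. Take its support so small that $E>0$ there off the graph of $v$, and that $|\xi||\xi\cdot\dot v|$ remains small there. Put
$$\chi(t,w)=\epsilon^2\varrho\big(\xi\cdot(w-v(t))/\epsilon\big)\chi_1(t,w).$$
Its norm in $\mathfrak P$ is at most $C(|\xi|^2+\sup|\xi||\xi\cdot\dot v|)+o(1)$ as $\epsilon\to0$, and so can be made arbitrarily small.

The quotient $E/\chi$ has a positive minimum $\alpha_1$ on $\{\chi>0\}$. Evaluation at $t=t_1$, $w=v(t_1)+\epsilon u/A[u]^{1/2}$ shows that $\alpha_1\le1$ for small $\epsilon$. For $0\le\alpha\le\alpha_1$ let $J_\alpha=J-\alpha\int\chi$, where $J$ is the functional that $x$ minimizes. The arc $x$ is an extremal of $J_\alpha$, with excess function $E-\alpha\chi$.

Let $\alpha_0$ be the largest $\alpha\le\alpha_1$ for which $x$ is the minimizer, and suppose $\alpha_0<\alpha_1$. Let $\bar x$ be the minimizer for a slightly larger $\alpha$. By (2.7) and (9.1), $J_{\alpha_0}(\bar x)-J_{\alpha_0}(x)$ is at least $cd^2$, and also at least $(\alpha_1-\alpha_0)\int\chi-Cd^2$. It is therefore at least a fixed positive multiple of $\int\chi(t,\dot{\bar x})$. For $\alpha$ close to $\alpha_0$ this gives $J_\alpha(\bar x)\ge J_\alpha(x)$, so $\bar x=x$, a contradiction.

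Thus $x$ minimizes $J_{\alpha_1}$. But $E-\alpha_1\chi$ has a second zero at an interior continuity time of $v$. This was excluded in the proof of (2.5). ∎

*Proof of (2.6).* Sections 4 and 5 and Lemmas 6.1 and 6.2 are now available. For a smooth function $\chi(t,v)$, let $\chi'$ be the linear form obtained from $I'$ by putting $\chi$ in place of $f$. We claim that
$$Q(\beta,w,\theta)\ge c_\chi(|\beta|^2+\chi'^2)\qquad\text{if }\theta\in\Theta,\ \eta(s_2)=0,\tag{9.5}$$
for some $c_\chi>0$.

Step functions in $\Theta$ with jumps in $\Sigma$ are dense in $\Theta$. Indeed, an element orthogonal to them has a primitive that vanishes on $\Sigma$ and is linear on the gaps. The condition $\eta(s_2)=0$ can be restored by adding a constant to $w$. So we may assume that $w$ is bounded and that $\theta$ is such a step function, with jumps $\sigma_i$.

By Lemma 9.2 there are minimizers $x_q$, with $\psi_q\to0$, whose controls $s_q$ spend positive time within $1/q$ of every $\sigma_i$. For points of $\Gamma^*$ this follows from $L^1$ convergence. Thus $T_q(\sigma_i-1/q)<T_q(\sigma_i+1/q)$. Choose uniformly bounded piecewise linear functions $\vartheta_q$ on $[0,1]$, zero at both ends, such that $\theta_q=\vartheta_q\circ T_q$ equals $\theta$ outside these $\sigma$-intervals. Then $\theta_q\to\theta$ in $L^2$.

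Let $\epsilon_q\to0$ so fast that $\mathrm{id}\mp\epsilon_q\vartheta_q$ are increasing homeomorphisms. The controls $s_q\circ(\mathrm{id}\mp\epsilon_q\vartheta_q)^{-1}$ have crossing times $T_q\mp\epsilon_q\theta_q$. Since $L\ge0$ for both signs, $L=0$. Take the first of these controls as $\bar s$, and put
$$\bar b=b_q+\epsilon_q\beta,\qquad \bar v=V(t,\zeta_q(t),\bar s)+\epsilon_q(w+k_q),$$
with the constant $k_q$ chosen so that $\bar x(1)=0$. By Lemma 6.2, $k_q\to0$. Since $J\le\hat J$, (2.7) and Lemma 6.2 give
$$c\,d(\bar x,x_q)^2\le\Lambda=\tfrac12\epsilon_q^2Q(\beta,w,\theta)+o(\epsilon_q^2).$$
The increment of $\int\chi$ is $\epsilon_q\chi'+o(\epsilon_q)$, by the formula for $\delta I$. It is also $O(d(\bar x,x_q))$. This proves (9.5).

Now let $\gamma$ be admissible with $J''(\gamma)\le0$. By Lemma 6.1 and (9.5), $\beta=0$, and for every smooth $\chi$,
$$\int_\Sigma\chi_v\cdot Mu\,ds+\sum_j\theta_j\Delta_j\chi=0 .$$
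Taking $\chi=\varrho(\varphi)$, with $\varrho$ arbitrary, shows that all $\theta_j=0$ and that $\varphi_v\cdot Mu=0$ almost everywhere. Taking next $\chi=\varrho(\varphi)v^i$ gives $Mu=0$. Hence $\gamma=0$. This proves (2.6) and completes the proof of Theorem 2.2. ∎

REFERENCES

1. A. A. Agrachev and M. Motta, *Second order optimality conditions for piecewise regular extremals in optimal control*, arXiv:2607.10434.

2. J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

3. A. L. Dontchev and K. Malanowski, *A characterization of Lipschitzian stability in optimal control*, in Calculus of Variations and Optimal Control, Chapman & Hall/CRC Res. Notes Math. **411**, 62–76.

4. M. R. Hestenes, *Theorem of Lindeberg in the calculus of variations*, Trans. Amer. Math. Soc., **60** (1946), 72–92.

5. ———, *An indirect sufficiency proof for the problem of Bolza in nonparametric form*, Trans. Amer. Math. Soc., **62** (1947), 509–535.

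6. ———, *Multiplier and gradient methods*, J. Optimization Theory Appl., **4** (1969), 303–320.

7. A. D. Ioffe, *Towards the theory of strong minimum. A view from variational analysis*, arXiv:1904.10647.

8. E. J. McShane, *Some existence theorems in the calculus of variations. I. The Dresden corner condition*, Trans. Amer. Math. Soc., **44** (1938), 429–438; *III. Existence theorems for nonregular problems*, ibid., **45** (1939), 151–171.

9. A. A. Milyutin and N. P. Osmolovskii, *Calculus of Variations and Optimal Control*, Transl. Math. Monographs **180**, Amer. Math. Soc., 1998.

10. L. Poggiolini, *Structural stability of bang-bang trajectories with a double switching time in the minimum time problem*, arXiv:1607.05564.

11. L. Poggiolini and M. Spadini, *Bang-bang trajectories with a double switching time: sufficient strong local optimality conditions*, arXiv:1010.1149.

12. J.-P. Raymond, *Conditions nécessaires et suffisantes d'existence de solutions en calcul des variations*, Ann. Inst. H. Poincaré Anal. Non Linéaire, **4** (1987), 169–202.

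13. R. D. Rupp, *A new type of variational theory sufficiency theorem*, Pacific J. Math., **40** (1972), 415–444.

14. L. C. Young, *Lectures on the Calculus of Variations and Optimal Control Theory*, Saunders, Philadelphia, 1969.
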